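\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the local coherence of shearlets and Fourier measurements: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the estimate behind a recent comparison of wavelets and shearlets in Fourier compressed sensing. Alberti, Felisi and G\"uleken proved that the local coherence of cone-adapted shearlets at the frequency $n$ is $\mathcal O(\|n\|_\infty^{-3/4})$, and inferred that the standard recovery guarantee asks for a number of samples that is quadratic in the shearlet sparsity of a cartoon-like image. We replace their case analysis by one application of the triangle inequality. The proof takes a few lines, covers the same range of parameters, and gives a constant that is never larger.

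As complements, we give a complete proof of the matching lower bound and a shorter derivation of their estimate for the localization factor.
\end{abstract}

\section{Introduction}

\subsection{Compressed sensing and local coherence}

A signal with few significant coefficients in a given representation system can often be recovered from a small random set of its Fourier samples \cite{CRT}. How small this set may be depends on the correlation between the representation system and the complex exponentials. For multiscale systems, the correlation is strong at low frequencies and weak at high frequencies. It is therefore measured one frequency at a time, by the \emph{local coherence} \cite{KW}. If $\omega_n$ bounds the local coherence at the frequency $n$, the standard guarantees for signals of sparsity $s$ ask for
\[
m\gtrsim \|\omega\|_2^2\,s
\]
samples, up to logarithms and, for redundant systems, a localization factor \cite{KW,KNW}.

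\subsection{Coherence estimates for wavelets and shearlets}

For separable Daubechies wavelets in two dimensions, one may take $\omega_n\asymp(1+\|n\|_\infty)^{-1}$, as shown by Jones, Adcock and Hansen \cite[Theorem 2.3]{JAH}; the discrete Haar case was treated in \cite{KW}. Thus $\|\omega\|_2^2$ grows only logarithmically with the bandwidth. Shearlets represent images with smooth edges much more sparsely than wavelets \cite{GL}, which suggests that they might need far fewer samples. Kutyniok and Lim \cite{KL} obtained a gain of this type with dualizable shearlets, using a separate sampling density and a separate reconstruction for each shear.

The standard cone-adapted systems were studied by Alberti, Felisi and G\"uleken \cite{AFG}. Their main estimate \cite[Proposition 2]{AFG} yields the slower rate
\begin{equation}\label{eq:rate}
\omega_n\asymp(1+\|n\|_\infty)^{-3/4},
\end{equation}
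and the resulting growth of $\|\omega\|_2^2$ cancels the gain in sparsity. The proof in \cite{AFG}, which is the only one we know of, takes about two pages. It treats interior and boundary shearlets separately, and divides the frequency plane into two regions for each type. In each region it then maximizes over the scale, with subcases that depend on the size of the scale relative to the frequency and on the decay exponent of the generator.

\subsection{Main contributions}

Our main contribution is a proof of \cite[Proposition 2]{AFG} that needs none of these distinctions and uses only the definition of the system (Theorem~\ref{thm:main}). Let $u$ be the frequency variable of the generator. The argument in \cite{AFG} bounds one coordinate of $u$ from below in terms of $n$, and so has to decide which coordinate to use. We bound $n$ from above in terms of both coordinates. Once the desired inequality is raised to the power $4/3$, the scale cancels, and there is nothing left to maximize. Rescaling to the generator is the familiar way to estimate the coherence of wavelets, see \cite{JAH}; our observation is that it handles all scales and shears at once.

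We also treat the other theoretical claims of \cite{AFG}, none of which enters the proof of Theorem~\ref{thm:main}. The optimality of \eqref{eq:rate} is justified there by a remark on essential supports and Littlewood--Paley conditions. We prove it from the lower frame inequality (Proposition~\ref{prop:lower}). We then shorten the proof of the bound on the localization factor (Proposition~\ref{prop:loc}) and recover the comparison with wavelets (Corollary~\ref{cor:sum}).

\subsection{Structure of the paper}

Section~\ref{sec:frames} recalls the recovery guarantee that motivates the estimates. Section~\ref{sec:shearlets} introduces shearlets and contains the results; the main proof is in Section~\ref{sec:coherence}. The lower bound is proved in Appendix~\ref{app:lower}.

\section{Compressed sensing with frames}\label{sec:frames}

\subsection{Compressed sensing setting}

Let $\{\psi_i\}_{i\in I}$ be a frame of a Hilbert space $\cH$. In terms of the analysis operator $Dg=(\langle g,\psi_i\rangle)_{i\in I}$, this means that $A\|g\|^2\le\|Dg\|_2^2\le B\|g\|^2$ for some $A,B>0$ and all $g\in\cH$. The frame is Parseval if one can take $A=B=1$. The measurements are inner products with an orthonormal basis $\{\varphi_l\}_l$.

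\begin{definition}
The \emph{local coherence} and the \emph{localization factor} are
\[
\mu_l^{\rm loc}=\sup_{i\in I}|\langle\psi_i,\varphi_l\rangle|,
\qquad
\eta_{s,D}=\sup\left\{\frac{\|Dg\|_1}{\sqrt s}: |\Delta|=s,\ g\in\operatorname{span}\{\psi_i\}_{i\in\Delta},\ \|g\|=1\right\}.
\]
\end{definition}

\subsection{An abstract recovery result}

The comparison in \cite{AFG} is based on the following theorem of Krahmer, Needell and Ward. We quote it to explain the role of the two quantities above; our proofs do not use it.

\begin{theorem}[{\cite[Corollary 2.9]{KNW}}]\label{thm:KNW}
Let $\{\psi_i\}_{i=1}^N$ be a Parseval frame of $\C^M$, let $2\le s<N$, and let $\omega_l\ge\mu_l^{\rm loc}$ for $l=1,\dots,M$. Draw $l_1,\dots,l_m$ independently with probabilities $\nu_l=\omega_l^2/\|\omega\|_2^2$, where
\begin{equation}\label{eq:m}
m\ge C_1\eta_{s,D}^2\|\omega\|_2^2\,s\log^3(s\eta_{s,D}^2)\log N.
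\end{equation}
Given $y\in\C^m$ and $\varepsilon\ge0$, call $g$ admissible if $\frac1m\sum_{p=1}^m\nu_{l_p}^{-1}|\langle g,\varphi_{l_p}\rangle-y_p|^2\le\varepsilon^2$. With probability at least $1-N^{-\log^3(2s)}$, every admissible $g^\dagger$ and every minimizer $g$ of $\|Dg\|_1$ among admissible vectors satisfy
\[
\|g-g^\dagger\|_2\le \frac{C_2}{\sqrt s}\min_{|\operatorname{supp}x|\le s}\|Dg^\dagger-x\|_1+C_3\varepsilon .
\]
The constants $C_1,C_2,C_3$ are absolute.
\end{theorem}

\section{Estimates for shearlets}\label{sec:shearlets}

\subsection{Cone-adapted shearlets}

We use the convention $\hat f(\xi)=\int_{\R^2}f(x)e^{-2\pi i\langle\xi,x\rangle}\,dx$ and write
\[
h(t)=\min\{1,|t|^{-1}\},\qquad h(0)=1.
\]
Note that $h(t)\le1$ and $|t|h(t)\le1$. The next definition is \cite[Definition 11]{AFG}, with the scaling and shearing matrices multiplied out. The decay conditions go back to \cite{KKL}.

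\begin{definition}\label{def:shearlets}
Let $\alpha>\gamma\ge\frac34$, $q>q'>0$ and $q>r>0$.
\begin{enumerate}
\item A \emph{coarse-scale generator} is a function $\Phi\in L^2(\R^2)$ such that $\hat\Phi(0)=1$ and
\begin{equation}\label{eq:coarse}
|\hat\Phi(\xi)|\le h(r\xi_1)^\gamma h(r\xi_2)^\gamma,\qquad\xi\in\R^2.
\end{equation}
Its translates $\Phi(\cdot-k)$, $k\in\Z^2$, are the \emph{coarse-scale shearlets}. We assign them the scale $-1$.

\item A \emph{horizontal generator} is a function $\psi\in L^2(\R^2)$ such that
\begin{equation}\label{eq:decay}
|\hat\psi(u)|\le\min\{1,|qu_1|^\alpha\}\,h(q'u_1)^\gamma h(ru_2)^\gamma,\qquad u\in\R^2.
\end{equation}
For integers $j\ge0$ and $|\ell|\le\lceil2^{j/2}\rceil$, and for $k\in\Z^2$, the shearlet $\psi_{j,\ell,k}$ of scale $j$ is given by
\begin{equation}\label{eq:shearlet}
\hat\psi_{j,\ell,k}(\xi)=2^{-3j/4}\hat\psi(u)e^{-2\pi i\langle u,k\rangle},
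\qquad
u=u_{j,\ell}(\xi)=\bigl(2^{-j}\xi_1,\ 2^{-j/2}\xi_2-\ell2^{-j}\xi_1\bigr).
\end{equation}

\item \emph{Vertical} generators and shearlets are defined by exchanging the two coordinates.
\end{enumerate}
A \emph{cone-adapted shearlet system} $\{\psi_i\}_{i\in I}$ consists of the coarse-scale shearlets, the \emph{interior} shearlets ($|\ell|<\lceil2^{j/2}\rceil$) of one horizontal and one vertical generator, and the \emph{boundary} shearlets of a second horizontal generator ($\ell=\lceil2^{j/2}\rceil$) and of a second vertical generator ($\ell=-\lceil2^{j/2}\rceil$).
\end{definition}

The system is fixed from now on, and the constants implicit in $\lesssim$ and $\asymp$ may depend on it.

\subsection{Local coherence for shearlets}\label{sec:coherence}

We come to the main estimate. For $\xi\in\Z^2$ it is \cite[Proposition 2]{AFG}, which is stated there with the constant $C$.

\begin{theorem}\label{thm:main}
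Let $\{\psi_i\}_{i\in I}$ be as in Definition~\ref{def:shearlets}, and let
\[
C=\max\bigl\{2^{3/2}(q')^{-3/4},\ 2^{3/4}r^{-3/4}\bigr\}.
\]
\begin{enumerate}
\item Every coarse-scale shearlet satisfies $|\hat\psi_i(\xi)|\le h(r\xi_1)^\gamma h(r\xi_2)^\gamma$ for all $\xi\in\R^2$.
\item Every interior or boundary shearlet satisfies $\hat\psi_i(0)=0$ and
\[
|\hat\psi_i(\xi)|\le\Bigl(\frac2{q'}+\frac1r\Bigr)^{3/4}\|\xi\|_\infty^{-3/4}\le C\|\xi\|_\infty^{-3/4},\qquad\xi\in\R^2\setminus\{0\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 and the value at the origin can be read off from \eqref{eq:coarse} and \eqref{eq:decay}. By symmetry, let $\psi_i=\psi_{j,\ell,k}$ be horizontal, and let $u=u_{j,\ell}(\xi)$. Then $\xi=(2^ju_1,\,2^{j/2}(\ell u_1+u_2))$ and $|\ell|\le2\cdot2^{j/2}$, so that
\[
\|\xi\|_\infty\le2^j\,(2|u_1|+|u_2|).
\]
Since $4\gamma/3\ge1$ and $h\le1$, formulas \eqref{eq:decay} and \eqref{eq:shearlet} give
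\[
|\hat\psi_i(\xi)|^{4/3}\le2^{-j}\,h(q'u_1)h(ru_2).
\]
Multiplying these two inequalities and using $|t|h(t)\le1$, we obtain
\[
\|\xi\|_\infty|\hat\psi_i(\xi)|^{4/3}\le\frac2{q'}+\frac1r\le\max\Bigl\{\frac4{q'},\frac2r\Bigr\}=C^{4/3}.\qedhere
\]
\end{proof}

To read this as a coherence estimate, take $\cH=L^2([0,1]^2)$ and $\varphi_n(x)=e^{2\pi i\langle n,x\rangle}$, $n\in\Z^2$. A shearlet supported in the unit square satisfies $\langle\psi_i,\varphi_n\rangle=\hat\psi_i(n)$. The same identity holds for any integrable shearlet if we identify it with its periodization, as we do below. The bound in part 1 is at most $h(r\|\xi\|_\infty)^{3/4}$. Hence every subfamily of the system satisfies
\begin{equation}\label{eq:upper}
\mu_n^{\rm loc}\lesssim(1+\|n\|_\infty)^{-3/4},\qquad n\in\Z^2.
\end{equation}

\begin{remark}
The proof explains the exponent. The map $u\mapsto\xi$ stretches lengths by at most $3\cdot2^j$ and areas by $2^{3j/2}$. The $L^2$ normalization is therefore $2^{-3j/4}$, which compensates exactly for the weight $\|\xi\|_\infty^{3/4}$. For isotropic wavelets, lengths are stretched by $2^j$ and areas by $2^{2j}$, and the corresponding weight is $\|\xi\|_\infty$.
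\end{remark}

For frames, the rate is attained at every frequency. Since restricting to the unit square may remove the first few scales, we allow for this in the statement. For $J\ge-1$, let $\mu_J(\xi)$ be the supremum of $|\hat\psi_i(\xi)|$ over all shearlets of scale at least $J$.

\begin{proposition}\label{prop:lower}
Suppose that the generators are integrable and that $\{\psi_i\}_{i\in I}$ is a frame of $L^2(\R^2)$. There is $c>0$ such that
\[
\mu_J(\xi)\ge c\,(1+\|\xi\|_\infty)^{-3/4}
\]
for all $\xi\in\R^2$ if $J=-1$, and for all $\xi$ outside a bounded set depending on $J$ if $J\ge0$.
\end{proposition}

The proof is given in Appendix~\ref{app:lower}.

\subsection{Localization factor}

Let $\{\psi_i\}_{i\in I}$ now be any frame of a Hilbert space, and put $G_{ik}=|\langle\psi_i,\psi_k\rangle|$. For a finite set $\Delta\subseteq I$, let $A_\Delta$ be the optimal lower frame bound of $\{\psi_k\}_{k\in\Delta}$ on its span; sets with trivial span are disregarded. The first estimate below is \cite[Lemma 1]{AFG}. We obtain it by expanding the signal in the subframe, whereas \cite{AFG} projects each frame element onto the span of the subframe. Controlling redundancy through the Gram matrix is an established idea, see \cite{KNW,Poon}.

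\begin{proposition}\label{prop:loc}
If $\|\psi_i\|\le C_0$ for all $i\in I$, then
\begin{align}
\eta_{s,D}&\le C_0\sqrt s+C_0\sup_{|\Delta|=s}A_\Delta^{-1/2}\sum_{i\notin\Delta}\max_{k\in\Delta}\sqrt{G_{ik}},\label{eq:loc1}\\
\eta_{s,D}&\le\Bigl(\sup_{k\in I}\sum_{i\in I}G_{ik}\Bigr)\sup_{|\Delta|=s}A_\Delta^{-1/2}.\label{eq:loc2}
\end{align}
\end{proposition}

\begin{proof}
Let $|\Delta|=s$ and let $g$ be a unit vector in the span of $\{\psi_k\}_{k\in\Delta}$. On this span, the operator $S=\sum_{k\in\Delta}\langle\cdot,\psi_k\rangle\psi_k$ satisfies $S\ge A_\Delta$. With $x_k=\langle S^{-1}g,\psi_k\rangle$, we have $g=\sum_{k\in\Delta}x_k\psi_k$ and $\|x\|_2^2=\langle g,S^{-1}g\rangle\le1/A_\Delta$. Thus
\[
|\langle g,\psi_i\rangle|\le\sum_{k\in\Delta}|x_k|G_{ik},\qquad\|x\|_1\le\sqrt{s/A_\Delta}.
\]
Summing over $i\in I$ gives \eqref{eq:loc2}. For \eqref{eq:loc1}, sum over $i\notin\Delta$ using $G_{ik}\le C_0\sqrt{G_{ik}}$, and bound each of the $s$ remaining terms $|\langle g,\psi_i\rangle|$ by $C_0$.
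\end{proof}

\begin{remark}
The sum in \eqref{eq:loc1} is at most $s\sup_k\sum_{i\ne k}\sqrt{G_{ik}}$. It is therefore $\mathcal O(s)$ whenever this supremum is finite, as it is for the localized frames and parabolic molecules considered in \cite[Section 3.3]{AFG}. In that case the first factor in \eqref{eq:loc2} is finite as well, so \eqref{eq:loc2} saves a factor of order $s$. The dependence on $A_\Delta$ remains.
\end{remark}

\subsection{Comparing the sample complexities}

It remains to compute the factor $\|\omega\|_2^2$ in \eqref{eq:m} when the finest scale is $j_0$ and the bandwidth is of order $2^{j_0}$.

\begin{corollary}\label{cor:sum}
Under the assumptions of Proposition~\ref{prop:lower}, fix $b>0$ and $J\ge0$. Consider a subfamily of the shearlet system that contains at least one translate $\psi_{j,\ell,k}$ for each triple $(\psi,j,\ell)$ of the system with $J\le j\le j_0$. For all sufficiently large $j_0$, its local coherence satisfies
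\[
\sum_{\|n\|_\infty\le b2^{j_0}}(\mu_n^{\rm loc})^2\asymp2^{j_0/2},
\]
with constants independent of $j_0$ and of the subfamily.
\end{corollary}

\begin{proof}
For each integer $p\ge1$ there are $8p$ points $n\in\Z^2$ with $\|n\|_\infty=p$. Hence, for $R\ge1$,
\begin{equation}\label{eq:count}
\sum_{\|n\|_\infty\le R}(1+\|n\|_\infty)^{-3/2}=1+\sum_{1\le p\le R}\frac{8p}{(1+p)^{3/2}}\asymp\sqrt R,
\end{equation}
and the upper bound follows from \eqref{eq:upper}.

For the lower bound, take $n$ outside the bounded set of Proposition~\ref{prop:lower} with $1+\|n\|_\infty<c^{4/3}2^{j_0}$. The shearlets of scale $j>j_0$ satisfy
\[
|\hat\psi_i(n)|\le2^{-3j_0/4}<c(1+\|n\|_\infty)^{-3/4}\le\mu_J(n),
\]
so $\mu_J(n)$ is attained at a scale between $J$ and $j_0$. As $|\hat\psi_{j,\ell,k}|$ does not depend on $k$, we get $\mu_n^{\rm loc}\ge c(1+\|n\|_\infty)^{-3/4}$. Now apply \eqref{eq:count} with $R=\min\{b,c^{4/3}/2\}\,2^{j_0}$; the excluded frequencies contribute only $\mathcal O(1)$.
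\end{proof}

For compactly supported generators and a suitable $J$, the corollary applies to the shearlets of scale at most $j_0$ supported in $[0,1]^2$. Indeed, the diameter of the support of $\psi_{j,\ell,k}$ and the mesh of its translation lattice are both $\mathcal O(2^{-j/2})$, uniformly in $\ell$.

For the wavelet weights $\omega_n\asymp(1+\|n\|_\infty)^{-1}$, the same count gives $\|\omega\|_2^2\asymp j_0$. The comparison in \cite[Section 3.4]{AFG} is made under three modelling assumptions, which we adopt unchanged and do not prove: condition \eqref{eq:m} is used with bandwidth $b2^{j_0}$, the localization factor is of order one, and a cartoon-like image has sparsities $s_{\rm wave}\asymp2^{j_0}$ and $s_{\rm shear}\asymp2^{j_0/2}$. Apart from its explicit logarithms, the right-hand side of \eqref{eq:m} is then of order
\[
j_0\,s_{\rm wave}\asymp j_02^{j_0}\quad\text{for wavelets},
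\qquad
2^{j_0/2}s_{\rm shear}\asymp s_{\rm shear}^2\asymp2^{j_0}\quad\text{for shearlets}.
\]
This is the conclusion of \cite{AFG}. By Corollary~\ref{cor:sum}, no other choice of weights $\omega_n\ge\mu_n^{\rm loc}$ lowers the order for shearlets.

\section{Conclusions}

The coherence estimate for cone-adapted shearlets is the product of two elementary inequalities, one for the size of the frequency and one for the decay of the generator. The resulting rate is exact for every frame in this class with integrable generators. The quadratic dependence on the sparsity, however, describes the sufficient condition \eqref{eq:m}. It is not a lower bound for arbitrary recovery methods, and it leaves room for guarantees that take the distribution of the coefficients across scales and shears into account, in the spirit of \cite{KL,Poon}.

\appendix

\section{Lower bound for the local coherence}\label{app:lower}

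As suggested in \cite{AFG}, we use a Littlewood--Paley sum. The first step below is the classical necessary condition for frames, see \cite{CS,CHL}. In the second step we sum over the shears and then over the scales, as in \cite[Section 3]{KKL}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Theta_J(\xi)$ be the sum of $|\hat\psi(u_{j,\ell}(\xi))|^2$ over the triples $(\psi,j,\ell)$ of the system with $j\ge J$. Here the coordinates are exchanged for vertical generators, and the scale $-1$ contributes $|\hat\Phi(\xi)|^2$. Write $\Theta_{-1}=E_J+\Theta_J$, where $E_J$ collects the finitely many terms of scale less than $J$. Then $E_J$ is continuous and vanishes at infinity, and $E_{-1}=0$. Set
\[
X_J(\xi)=(1+\|\xi\|_\infty)^{3/4}\mu_J(\xi).
\]
This function is continuous too, because each scale $j$ gives only finitely many distinct functions $|\hat\psi_i|$, all continuous and bounded by $2^{-3j/4}$.

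\emph{Step 1.} Let $Q$ be an axis-parallel square of side at most $1/3$, and let $\hat f=\chi_Q$. Since $|\ell|2^{-j}\le2$, the set $u_{j,\ell}(Q)$ lies in an axis-parallel unit square. Moreover, $d\xi=2^{3j/2}du$. Plancherel's theorem and Parseval's identity for Fourier series give
\[
\sum_{k\in\Z^2}|\langle f,\psi_{j,\ell,k}\rangle|^2
=2^{3j/2}\int_{u_{j,\ell}(Q)}|\hat\psi(u)|^2\,du
=\int_Q|\hat\psi(u_{j,\ell}(\xi))|^2\,d\xi,
\]
and likewise for $\Phi$. If $A$ is a lower frame bound, summing over the system yields
\begin{equation}\label{eq:LP}
A|Q|\le\int_Q(E_J+\Theta_J).
\end{equation}

\emph{Step 2.} We claim that there is $K>0$, independent of $J$, such that
\begin{equation}\label{eq:theta}
\Theta_J(\xi)\le KX_J(\xi)^{1/3}\qquad\text{whenever }\xi_1\xi_2\ne0.
\end{equation}
The coarse-scale term satisfies $|\hat\Phi|^2\le|\hat\Phi|^{1/3}\le X_{-1}^{1/3}$. By symmetry, it remains to treat one horizontal generator. For a term of $\Theta_J(\xi)$, put $u=u_{j,\ell}(\xi)$ and $t=|u_1|=2^{-j}|\xi_1|$. Then $t^{3/4}|\hat\psi(u)|=|\xi_1|^{3/4}|\hat\psi_{j,\ell,0}(\xi)|\le X_J(\xi)$. Using \eqref{eq:decay} and $\gamma\ge3/4$, we find
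\[
|\hat\psi(u)|^2\le X_J(\xi)^{1/3}\,t^{-1/4}|\hat\psi(u)|^{5/3}
\lesssim X_J(\xi)^{1/3}\,t^{-1/4}\min\{1,t^{5\alpha/3}\}\,h(ru_2)^{5/4}.
\]
As $\ell$ varies, $u_2$ runs through an arithmetic progression of step $t$, so that
\[
\sum_\ell h(ru_2)^{5/4}\le2+\frac1t\int_\R h(rv)^{5/4}\,dv\lesssim1+\frac1t.
\]
The contribution of the scale $j$ is therefore at most a constant times
\[
X_J(\xi)^{1/3}\min\{t^{\delta},t^{-1/4}\},\qquad\delta=\frac{5\alpha}3-\frac54>0.
\]
As $j$ varies, $t$ runs through a geometric progression of ratio $1/2$. The sum of these minima is thus at most $(1-2^{-\delta})^{-1}+(1-2^{-1/4})^{-1}$, which proves \eqref{eq:theta}.

\emph{Step 3.} Insert \eqref{eq:theta} into \eqref{eq:LP}, divide by $|Q|$, and let $Q$ shrink to a point. By continuity,
\[
A\le E_J(\xi)+KX_J(\xi)^{1/3},\qquad\xi\in\R^2.
\]
Hence $X_J(\xi)\ge c:=(A/(2K))^3$ wherever $E_J(\xi)\le A/2$. This condition holds everywhere if $J=-1$, and outside a bounded set otherwise.
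\end{proof}

\end{document}
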